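# On the subdifferential regularity of symmetric functions of polynomial roots

Claude

*Autonomous unpublished manuscript*

**Keywords:** Polynomial root functions; Subdifferential regularity; Transfer principle; Mahler measure; Spectral functions

**Abstract.** Burke and Overton, and later Burke and Eaton, proved subdifferential regularity for certain maxima over the roots of a complex polynomial. We prove a transfer principle for symmetric functions and sets of roots that are locally described by a closed convex cone and an equivariant $C^2$ submersion. Under a nondegeneracy condition at roots of multiplicity at least three, regularity passes from the roots to the coefficients whenever certain Laplacians are nonnegative, and the normal cone is explicit. For smooth polyhedral data the sign condition is also necessary. It follows that every symmetric polyhedral convex function of the roots, the Mahler measure, and the sums of the $k$ largest real parts or moduli are regular on the monic polynomials of degree $n$. We also characterize regularity for ordered sums with nonincreasing weights and a smooth generator whose gradient is nonzero where unequal weights meet. Convexity in the roots alone does not imply regularity.

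## 1. Introduction

Let $\mathcal M^n$ be the affine space of monic complex polynomials of degree $n$, and put $\overline{\mathbb R}=\mathbb R\cup\{+\infty\}$. A permutation-invariant function $h:\mathbb C^n\to\overline{\mathbb R}$ defines the *polynomial root function*
$$\mathbf h(p)=h(z_1,\dots,z_n),$$
where the $z_i$ are the roots of $p$, repeated according to multiplicity. Examples include the sum $\mathbf a_k$ of the $k$ largest real parts, the sum $\mathbf r_k$ of the $k$ largest moduli, and the logarithmic Mahler measure
$$\mathbf m(p)=\sum_i\log\max\{1,|z_i|\}.$$
The abscissa $\mathbf a_1$ and radius $\mathbf r_1$ govern the stability of linear systems, while $\mathbf a_k$ and $\mathbf m$ measure the growth of volumes. Such functions can fail to be Lipschitz at multiple roots. Exact calculus rules for them therefore depend on subdifferential regularity.

Burke and Overton [1] proved that $\mathbf a_1$ is regular. Burke, Lewis and Overton [2] computed regular subgradients of $\max_i f(z_i)$ at a polynomial with one distinct root. Burke and Eaton [3] set up a framework for general root functions. They proved regularity of $\mathbf r_1$, and of $\max_i f(z_i)$ when $f$ is convex and, at the active roots, is $C^2$ with nonzero gradient and is quadratic or has positive definite Hessian. The matrix versions are in [4,5], and [4] also gives necessary conditions on the subgradients of general spectral functions. All of these regularity theorems concern a maximum over the roots.

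For Hermitian matrices much more is known. Lewis [6] showed that a symmetric function of the eigenvalues is regular exactly when the underlying function on $\mathbb R^n$ is. Subdifferential formulas of this kind extend to other settings with a Lipschitz spectral map [7]. We know of no counterpart for polynomial roots, and the direct analogue is false: the diameter of the root set is convex in the roots but is not regular in the coefficients (Example 7.3).

We prove a transfer principle that identifies the missing condition. It applies when the epigraph of $h$ is locally the preimage of a closed convex cone under an equivariant $C^2$ submersion. At each multiple root we take the Laplacian of the Lagrangian along the splitting $(\lambda_j,\lambda_j)\mapsto(\lambda_j+\delta,\lambda_j-\delta)$. Under a nondegeneracy condition at roots of multiplicity at least three, a sign condition on these Laplacians implies regularity. For smooth polyhedral data the sign condition is also necessary (Theorem 2.2). Thus the property that decides regularity in this class is a form of subharmonicity.

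Section 2 states the theorem. Section 3 estimates how multiple roots split, Section 4 computes regular normals, and Section 5 treats limiting normals and completes the proof. Section 6 applies the theorem to polyhedral functions and ordered sums. Section 7 treats $\mathbf m$, $\mathbf a_k$ and $\mathbf r_k$, and determines all complex matrices at which the spectral versions of $\mathbf m$ and $\mathbf a_k$ are regular. We use the local factorization of [1,3] and the notion of cone reducibility from [8]. Comparing a subgradient with its image under a transposition is a familiar device in the Hermitian theory [6].

Our terminology follows [9]. The tangent, regular normal and limiting normal cones are $T_C$, $\widehat N_C$ and $N_C$. A locally closed set is *regular* at $x$ if $N_C(x)=\widehat N_C(x)$. In that case $T_C(x)$ is the polar $N_C(x)^\circ$, and so is convex. A function is regular if its epigraph is. Subgradients and horizon subgradients correspond to normals $(g,-1)$ and $(g,0)$ to the epigraph. We use the following facts.

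- Under a smooth submersion, normal cones pull back by the adjoint of the derivative, and preimages of regular sets are regular [9, 6.7].
- If $H$ is regular at $x$ and $\partial H(x)\ne\emptyset$, then $\partial^\infty H(x)$ is the recession cone of $\hat\partial H(x)$ [9, 8.11].
- A continuous function $H$ is Lipschitz near $x$ if and only if $\partial^\infty H(x)=\{0\}$ [9, 9.13].
- The regular subdifferential of a sum of functions of separate variables is the product of their regular subdifferentials [9, 10.5].

On $\mathbb C$ we use $\langle a,b\rangle=\operatorname{Re}(\bar ab)$. Derivatives are taken in the real sense, and $f'$ denotes the gradient of $f:\mathbb C\to\mathbb R$.

## 2. Polynomial root functions

### 2.1. Factorization and power sums

Fix $p=\prod_{j=1}^m(\lambda-\lambda_j)^{n_j}$ with distinct $\lambda_j$, and let $\mathcal J=\{j\mid n_j\ge2\}$. Set
$$E=\mathbb C^{n_1}\times\dots\times\mathbb C^{n_m}\times\mathbb R^d .$$
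In a point $x=((x_{ji}),r)$ of $E$, the entry $x_{ji}$ is the displacement of the $i$th copy of $\lambda_j$. The component $r$ holds parameters, such as the height in an epigraph. We write $e_{ji}$ for the coordinate vectors. The group $G=\prod_jS_{n_j}$ permutes the entries of each block.

Define $\pi:E\to E$ by
$$\pi(x)=((s_{jk}),r),\qquad s_{jk}=\frac1k\sum_{i=1}^{n_j}x_{ji}^k,\quad 1\le k\le n_j .$$
By Newton's identities, $s_j=(s_{jk})_k$ is a coordinate system for the factor $\prod_i(\lambda-\lambda_j-x_{ji})$. By [1, Lemma 1.4], multiplying these factors is a local diffeomorphism onto a neighborhood of $p$ in $\mathcal M^n$. We use the $s_{jk}$ as coordinates there. The fibers of $\pi$ are the $G$-orbits. By continuity of roots, $\pi(x^\nu)\to\pi(x)$ implies that $x^\nu\to x$ after suitable permutations.

For $g=((g_{jk}),\rho)\in E$, the vector $\pi'(x)^*g$ has parameter component $\rho$ and entries
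$$(\pi'(x)^*g)_{ji}=\gamma_j(\bar x_{ji}),\qquad \gamma_j(\zeta)=\sum_{k=1}^{n_j}g_{jk}\zeta^{k-1}.\tag{1}$$
In particular, $u(g):=\pi'(0)^*g$ is fixed by $G$.

### 2.2. Conical sets and the transfer principle

**Definition 2.1.** A $G$-invariant set $\Omega\subset E$ is *conical* if it coincides near $0$ with $\Psi^{-1}(K)$, where $K$ is a $G$-invariant closed convex cone and $\Psi$ is a $C^2$ map that commutes with $G$ and satisfies $\Psi(0)=0$ and $\Psi'(0)=I$.

The normalization loses nothing. Suppose $\Omega=\Phi^{-1}(K_0)$ near $0$, where $\Phi$ is an equivariant $C^2$ submersion into a space on which $G$ acts orthogonally, $\Phi(0)=0$, and $K_0$ is an invariant closed convex cone. Take $K=\Phi'(0)^{-1}K_0$ and $\Psi=\Phi'(0)^+\Phi+P$, where $+$ denotes the pseudoinverse and $P$ is the orthogonal projection onto $\ker\Phi'(0)$. The elements of $K^\circ$ are then the vectors $u=\Phi'(0)^*\eta$ with $\eta\in K_0^\circ$, and $\langle u,\Psi\rangle=\langle\eta,\Phi\rangle$.

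Let $U$ be the cone of $G$-fixed elements of $K^\circ$, which we call *multipliers*. For $j\in\mathcal J$ and $\delta\in\mathbb C$, put $\delta^{[j]}=\delta(e_{j1}-e_{j2})$ and define
$$
\begin{aligned}
L_j&=\{\delta\mid\delta^{[j]}\in K\},\\
q_j(u;\delta,\delta')&=\tfrac12\big\langle u,\Psi''(0)(\delta^{[j]},\delta'^{[j]})\big\rangle,\\
\Delta_j(u)&=q_j(u;1,1)+q_j(u;\mathrm i,\mathrm i).
\end{aligned}
$$
The set $L_j$ is a real subspace of $\mathbb C$, since the transposition of the first two entries of block $j$ sends $\delta^{[j]}$ to $-\delta^{[j]}$. The number $2\Delta_j(u)$ is the Laplacian of $\delta\mapsto\langle u,\Psi(\delta^{[j]})\rangle$ at $0$.

If $K$ is polyhedral, set
$$L_j(u)=\{\delta\mid\delta^{[j]}\in\operatorname{span}(K\cap u^\perp)\}\supset L_j,\qquad U_j=\{u\in U\mid L_j(u)=\mathbb C\}.$$
Otherwise set $U_j=U$. In both cases $U_j=U$ when $L_j=\mathbb C$. Our sign and nondegeneracy conditions are as follows.

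**(S)** $\Delta_j(u)\ge0$ whenever $j\in\mathcal J$, $L_j\neq\{0\}$ and $u\in U_j$.

**(N)** If $n_j\ge3$ and $L_j=\mathbb C$, then $\Delta_j$ does not vanish identically on $U$.

Finally, define
$$M_j(g;\delta,\delta')=q_j(u(g);\delta,\delta')-\langle g_{j2},\delta\delta'\rangle .$$
This is a symmetric real bilinear form on $\mathbb C$ with trace $\Delta_j(u(g))$. Put
$$\mathcal D=\{g\in E\mid u(g)\in U,\ M_j(g;\delta,\delta)\ge0\text{ for all }j\in\mathcal J,\ \delta\in L_j\}.\tag{2}$$
The entries $g_{jk}$ with $k\ge3$ are unrestricted in $\mathcal D$.

**Theorem 2.2.** *Let $\Omega$ be conical and let $C=\pi(\Omega)$.*

*(i) If (S) and (N) hold, then $C$ is regular at $0$, with $N_C(0)=\mathcal D$ and $T_C(0)=\mathcal D^\circ$.*

*(ii) If $K$ is polyhedral, $\Psi$ is $C^\infty$, and $C$ is regular at $0$, then (S) holds.*

Let $\Omega$ be the epigraph of $h$, translated so that the root vector of $p$ and its value lie at the origin. Then $C$ is the epigraph of $\mathbf h$ in local coordinates. Part (i) gives regularity of $\mathbf h$ at $p$ and the formula
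$$\partial\mathbf h(p)=\{g\mid(g,-1)\in\mathcal D\}.$$

**Remark 2.3.** Suppose a block enters $\Phi$ only through a smooth function of $s_j$. We may then delete that block and append $s_j$ to the parameters. This leaves $C$ unchanged, and removes any failure of (N) at that block. Theorem 2.2 does not decide regularity in general when (N) fails, and Theorem 6.2 shows that both outcomes occur. For nonpolyhedral cones we claim only sufficiency.

## 3. The splitting of multiple roots

Let $W=\{w\in E\mid r=0,\ \sum_iw_{ji}=0\text{ for all }j\}$. This is the kernel of averaging over $G$.

**Lemma 3.1.** *(i) Let $K'$ be a $G$-invariant convex cone containing $0$, and let $L'_j=\{\delta\mid\delta^{[j]}\in K'\}$. Then $K'\cap W$ is the subspace of all $w\in W$ with $w_{ji}\in L_j'$ for all $j\in\mathcal J$ and all $i$.*

*(ii) If $u$ is fixed by $G$ and $w\in W$, then*
$$\langle u,\Psi''(0)(w,w)\rangle=\sum_{j\in\mathcal J}\sum_iq_j(u;w_{ji},w_{ji}).$$

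**Proof.** Every $w\in W$ satisfies
$$w=\sum_{j\in\mathcal J}\frac1{n_j}\sum_{i,k}w_{ji}(e_{ji}-e_{jk}).\tag{3}$$
If $\tau$ transposes entries $i$ and $k$ of block $j$, then $w-\tau w=(w_{ji}-w_{jk})(e_{ji}-e_{jk})$.

(i) For $w\in K'\cap W$ we have $-w=\sum_{\sigma\ne1}\sigma w\in K'$, so $K'\cap W$ is a subspace. It contains $w-\tau w$, and hence $w_{ji}-w_{jk}\in L'_j$. Averaging over $k$ gives $w_{ji}\in L'_j$. The reverse inclusion follows from (3).

(ii) The form $B=\langle u,\Psi''(0)(\cdot,\cdot)\rangle$ is $G$-invariant. Therefore
$$B(\delta(e_{ji}-e_{jk}),w)=\tfrac12B(\delta(e_{ji}-e_{jk}),w-\tau w)=q_j(u;\delta,w_{ji}-w_{jk}).$$
Insert (3) in the first argument of $B(w,w)$ and use $\sum_kw_{jk}=0$. □

The next estimate plays the role that the Gauss–Lucas theorem has in [2].

**Lemma 3.2.** *Assume (S) and (N). For $x\in\Omega$, let $t=|\pi(x)|$ and let $w$ be the orthogonal projection of $x$ onto $K\cap W$. Then, as $x\to0$,*
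$$|x|^2=O(t)\qquad\text{and}\qquad|x-w|=O(t).$$

**Proof.** The $G$-average of $x$ is $O(t)$, and $\operatorname{dist}(x,K)\le|x-\Psi(x)|=O(|x|^2)$. The function $\operatorname{dist}(\cdot,K)$ is invariant under translation by the subspace $K\cap W$. It is positive on the unit sphere of the orthogonal complement of $K\cap W$ in $W$. By compactness and homogeneity, it dominates a positive multiple of $\operatorname{dist}(\cdot,K\cap W)$ on $W$. Hence
$$|x-w|=O(t+|x|^2).\tag{4}$$

Write $R$ for any quantity that is $O(t)+o(|x|^2)$. By (4), $\sum_iw_{ji}^2=2s_{j2}+R=R$ for $j\in\mathcal J$. If $L_j\ne\mathbb C$ or $n_j=2$, the numbers $w_{ji}$ lie on a line through $0$, and so
$$|w_j|^2=\Big|\sum_iw_{ji}^2\Big|=R .$$

The remaining blocks in $\mathcal J$ have $n_j\ge3$ and $L_j=\mathbb C$. For each of them, $\Delta_j$ is nonnegative on $U$ and is not identically zero. Adding multipliers gives one $u\in U$ with $\Delta_j(u)>0$ for all these blocks. Since $\langle u,x\rangle=O(t)$, Lemma 3.1(ii) gives
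$$0\ge\langle u,\Psi(x)\rangle=\tfrac12\sum_{j,i}q_j(u;w_{ji},w_{ji})+R .$$
Now $q_j(u;\delta,\delta)=\frac12\Delta_j(u)|\delta|^2+\operatorname{Re}(b_j\delta^2)$ for some $b_j\in\mathbb C$. Thus $\sum_j\Delta_j(u)|w_j|^2\le R$, and $|w_j|^2=R$ for the remaining blocks as well.

Together with (4), this gives $|x|^2=O(t)+o(|x|^2)$. Both assertions follow. □

## 4. The regular normal cone

**Lemma 4.1.** *Let $x\in\Omega$ be near $0$, and let $g\in\widehat N_C(\pi(x))$. Then*
$$\pi'(x)^*g=\Psi'(x)^*v\quad\text{for some }v\in N_K(\Psi(x)).\tag{5}$$
*If also $x_{j1}=x_{j2}$ and $\delta\in L_j$, then*
$$Q(x,g):=\frac{d^2}{dt^2}\Big|_{t=0}\big\langle g,\pi\big(\Psi^{-1}(\Psi(x)+t\delta^{[j]})\big)\big\rangle\le0 .$$
*The function $Q$ is continuous for $x$ near $0$ and $g\in E$, and $Q(0,g)=-2M_j(g;\delta,\delta)$.*

**Proof.** Since $\pi$ is smooth, $\pi'(x)^*g$ belongs to $\widehat N_\Omega(x)=\Psi'(x)^*N_K(\Psi(x))$. This is (5).

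The curve $x(t)=\Psi^{-1}(\Psi(x)+t\delta^{[j]})$ lies in $\Omega$. Transposing the first two entries of block $j$ sends $x(t)$ to $x(-t)$. Hence $\pi(x(t))$ is even in $t$, and $\pi(x(t))-\pi(x)=O(t^2)$. The defining inequality for a regular normal now gives $Q\le0$.

Continuity holds because $\Psi^{-1}$ is $C^2$. At $x=0$,
$$x(t)=t\delta^{[j]}-\tfrac12t^2\Psi''(0)(\delta^{[j]},\delta^{[j]})+o(t^2),$$
so $\langle g,\pi(x(t))\rangle=-t^2M_j(g;\delta,\delta)+o(t^2)$. □

**Proposition 4.2.** *We always have $\widehat N_C(0)\subset\mathcal D$. Under (S) and (N), equality holds.*

**Proof.** The inclusion is Lemma 4.1 at $x=0$. Assume (S) and (N), let $g\in\mathcal D$, and put $u=u(g)$. In the notation of Lemma 3.2,
$$
\begin{aligned}
\langle g,\pi(x)\rangle&=\langle u,x\rangle+\tfrac12\sum_{j,i}\langle g_{j2},w_{ji}^2\rangle+o(t),\\
0\ge\langle u,\Psi(x)\rangle&=\langle u,x\rangle+\tfrac12\sum_{j,i}q_j(u;w_{ji},w_{ji})+o(t),
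\end{aligned}
$$
where $j$ runs over $\mathcal J$. Since $w_{ji}\in L_j$, subtraction gives
$$\langle g,\pi(x)\rangle\le-\tfrac12\sum_{j,i}M_j(g;w_{ji},w_{ji})+o(t)\le o(t).$$
Thus $g\in\widehat N_C(0)$. □

## 5. Subdifferential regularity

Membership in $\mathcal D$ involves only $g_{j1}$ and $g_{j2}$. This lets us control a limiting normal by following a single pair of roots in each block.

**Proposition 5.1.** *If (S) holds, then $N_C(0)\subset\mathcal D$.*

**Proof.** Let $g^\nu\to g$ with $g^\nu\in\widehat N_C(\pi(x^\nu))$, $x^\nu\in\Omega$ and $x^\nu\to0$. Put $z^\nu=\Psi(x^\nu)$, and let $v^\nu$ be given by (5). Then $v^\nu\to u:=u(g)$, so $u\in U$.

Fix $j\in\mathcal J$ and $\delta\in L_j\setminus\{0\}$, and write $M=M_j(g;\cdot,\cdot)$. We must show that $M(\delta,\delta)\ge0$. Put $d^\nu=x^\nu_{j1}-x^\nu_{j2}$. If $d^\nu=0$ infinitely often, the claim follows from Lemma 4.1 by continuity. Otherwise we may assume that $d^\nu/|d^\nu|\to\theta$.

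Let $\tau$ transpose the first two entries of block $j$, and let $y^\nu=\pi'(x^\nu)^*g^\nu$. By (5) and equivariance,
$$y^\nu-\tau y^\nu=\Psi'(x^\nu)^*(v^\nu-\tau v^\nu)+\big(\Psi'(x^\nu)-\Psi'(\tau x^\nu)\big)^*\tau v^\nu .$$
By (1), the left side is $(g_{j2}\overline{d^\nu})^{[j]}+o(|d^\nu|)$. Also $x^\nu-\tau x^\nu=(d^\nu)^{[j]}$. Dividing by $|d^\nu|$, we see that $(v^\nu_{j1}-v^\nu_{j2})/|d^\nu|$ converges to some $\xi\in\mathbb C$. Pairing the limiting identity with $\frac12\delta'^{[j]}$ gives
$$M(\theta,\delta')=-\langle\xi,\delta'\rangle\qquad\text{for all }\delta'\in\mathbb C .$$

Because $v^\nu\in K^\circ$ and $\pm\delta^{[j]}\in K$, we have $\langle\xi,\delta\rangle=0$. Because $v^\nu\in N_K(z^\nu)$ and $\tau z^\nu\in K$, we have
$$0\le\langle v^\nu,z^\nu-\tau z^\nu\rangle=\langle v^\nu_{j1}-v^\nu_{j2},\,z^\nu_{j1}-z^\nu_{j2}\rangle .$$
Here $z^\nu_{j1}-z^\nu_{j2}=d^\nu+o(|d^\nu|)$, so $\langle\xi,\theta\rangle\ge0$. Therefore
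$$M(\theta,\delta)=0\qquad\text{and}\qquad M(\theta,\theta)\le0.\tag{6}$$

If $\theta$ is a real multiple of $\delta$, then $M(\delta,\delta)=0$ and we are done. Suppose that $\theta$ and $\delta$ are linearly independent over $\mathbb R$.

We claim that $u\in U_j$. Only the polyhedral case needs proof. There, for large $\nu$,
$$z^\nu\in N_{K^\circ}(v^\nu)\subset N_{K^\circ}(u)=K\cap u^\perp .$$
This face is $G$-invariant, so its span contains $z^\nu-\tau z^\nu$. It follows that $\theta\in L_j(u)$. Since also $\delta\in L_j(u)$, the claim holds.

By (S), $M$ has nonnegative trace. If $M(\delta,\delta)<0$, then (6) would make $M$ negative semidefinite and nonzero, which is impossible. □

Propositions 4.2 and 5.1 prove Theorem 2.2(i). For part (ii), we construct limiting normals by splitting roots along prescribed directions.

**Proposition 5.2.** *Let $K$ be polyhedral, let $\Psi$ be $C^\infty$, and let $u\in U$. Put $J=\{l\in\mathcal J\mid L_l(u)\ne\{0\}\}$, and choose a nonzero $\delta_l\in L_l(u)$ for each $l\in J$. Then there is $g\in N_C(0)$ such that*
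$$u(g)=u\qquad\text{and}\qquad M_l(g;\delta_l,\cdot)=0\quad(l\in J).$$

**Proof.** Let $F=K\cap u^\perp$ and $V=\operatorname{span}F$. Averaging a relative interior point of $F$ gives a $G$-fixed point $z_0\in\operatorname{ri}F$. Let $\xi=(\xi_l)_{l\in J}$ range over vectors $\xi_l\in\mathbb R^{n_l}$ with zero sum. Let $w(\xi)\in W$ have blocks $\delta_l\xi_l$ for $l\in J$ and zero blocks otherwise. By Lemma 3.1(i), $w(\xi)\in V$. For $(t,\xi)$ near $0$, define
$$x(t,\xi)=\Psi^{-1}(tz_0+w(\xi)),\qquad y(t,\xi)=\Psi'(x(t,\xi))^*u .$$
Both maps are $C^\infty$ and equivariant in $\xi$.

*Step 1: there is a smooth map $g(t,\xi)$ with $\pi'(x)^*g=y$.* Fix $l\in J$ and $i\ne k$. The difference $x_{li}-x_{lk}$ vanishes on the hyperplane $\xi_{li}=\xi_{lk}$. It is therefore the product of $\xi_{li}-\xi_{lk}$ and a smooth function, whose value at the origin is $\delta_l\ne0$.

Where the $\xi_{li}$ are distinct, form the divided differences of the values $y_{li}$ at the nodes $\bar x_{li}$:
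$$[i]=y_{li},\qquad[i_1,\dots,i_k]=\frac{[i_2,\dots,i_k]-[i_1,\dots,i_{k-1}]}{\bar x_{li_k}-\bar x_{li_1}}.$$
Each of them extends smoothly to a fixed neighborhood of the origin. Indeed, by induction the numerator is smooth. It changes sign when $\xi_{li_1}$ and $\xi_{li_k}$ are interchanged, so it is smoothly divisible by their difference.

Newton's formula now gives a polynomial $\gamma_l$ of degree less than $n_l$, with coefficients smooth in $(t,\xi)$, such that $\gamma_l(\bar x_{li})=y_{li}$ for all $i$. For $l\notin J$, the entries of $y_l$ are all equal, and we take $\gamma_l$ to be that constant. We take $\rho$ to be the parameter component of $y$. By (1), this defines $g(t,\xi)$.

Put $g=g(0,0)$. Then $u(g)=u$. In the identity $\pi'(x)^*g(t,\xi)=\Psi'(x)^*u$, set $t=0$ and $w(\xi)=\varepsilon\delta_l^{[l]}$, and pair with $\frac12\delta'^{[l]}$. The terms of first order in $\varepsilon$ give
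$$\langle g_{l2},\delta_l\delta'\rangle=q_l(u;\delta_l,\delta').$$
Thus $M_l(g;\delta_l,\cdot)=0$.

*Step 2: $g$ is a limiting normal.* Take $t>0$ small. Take $\xi$ with distinct entries in each block, so small that $z=tz_0+w(\xi)\in\operatorname{ri}F$. Write $x=x(t,\xi)$. Since $u\in N_K(z)$, we have $y\in\widehat N_\Omega(x)$.

The blocks $x_l$ with $l\in J$ have distinct entries, and the other blocks have equal entries. Hence
$$\ker\pi'(x)=W':=\{w\in W\mid w_l=0\text{ for }l\in J\}.$$
This is the kernel of averaging over $G'=\prod_{l\notin J}S_{n_l}$. The group $G'$ fixes $x$ and $z$, so $\Psi'(x)$ preserves $W'$.

As in Lemma 3.1(i), the $G'$-invariant convex cone $T_K(z)\cap W'$ is a subspace. It therefore lies in the lineality space of $T_K(z)$, which is $V$. But $V\cap W'=\{0\}$ by Lemma 3.1(i) and the definition of $J$. Thus $T_\Omega(x)\cap\ker\pi'(x)=\{0\}$, which implies
$$|x'-x|=O(|\pi(x')-\pi(x)|)\qquad\text{as }x'\to x\text{ in }\Omega .$$
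Consequently,
$$\langle g(t,\xi),\pi(x')-\pi(x)\rangle=\langle y,x'-x\rangle+o(|x'-x|)\le o(|\pi(x')-\pi(x)|).$$
By continuity of roots, this says that $g(t,\xi)\in\widehat N_C(\pi(x))$. Letting $(t,\xi)\to0$ through such points gives $g\in N_C(0)$. □

**Proof of Theorem 2.2(ii).** Suppose (S) fails. Then there are $j\in\mathcal J$, a unit vector $\delta\in L_j$, and $u\in U$ with $L_j(u)=\mathbb C$ and $\Delta_j(u)<0$. Apply Proposition 5.2 with $\delta_j=\mathrm i\delta$. The resulting $g\in N_C(0)$ satisfies $M_j(g;\mathrm i\delta,\mathrm i\delta)=0$. Taking the trace gives $M_j(g;\delta,\delta)=\Delta_j(u)<0$. Thus $g\notin\mathcal D$, and $g$ is not a regular normal by Proposition 4.2. □

## 6. Polyhedral functions and ordered sums

For a real function $f$ defined near the roots of $p$, put
$$T_j(s_j)=\sum_if(\lambda_j+x_{ji}).$$
If $f$ is harmonic near $\lambda_j$, then $T_j$ is real analytic. To see this, write $f=\operatorname{Re}\psi$ with $\psi$ holomorphic, and express the sum of $\psi$ over the roots by a Cauchy integral. In this case the gradient of $T_j$ in $s_{j1}$ at $0$ is $f'(\lambda_j)$.

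**Theorem 6.1.** *The root function $\mathbf h$ is regular at $p\in\operatorname{dom}\mathbf h$ in each of the following cases.*

*(i) $h:\mathbb C^n\to\overline{\mathbb R}$ is symmetric, convex and polyhedral.*

*(ii) $h(z)=\varphi(f(z_1),\dots,f(z_n))$, where $\varphi:\mathbb R^n\to\overline{\mathbb R}$ is symmetric, convex and polyhedral, and $f$ is harmonic with nonzero gradient near each root.*

*(iii) $h$ has the form in (ii), with $\varphi$ also nondecreasing in each variable, and with $f$ instead of class $C^2$ and satisfying $f'\ne0$ and $\Delta f>0$ near each root.*

**Proof.** In case (i), let $\Phi$ be the identity and let $K_0$ be the tangent cone to $\operatorname{epi}h$ at the reference point. In the other cases, let $K_0$ be the corresponding tangent cone to $\operatorname{epi}\varphi$, and put
$$\Phi(x,r)=\big((f(\lambda_j+x_{ji})-f(\lambda_j))_{j,i},\,r\big).$$
This is an equivariant submersion. A $G$-fixed $\eta\in K_0^\circ$ has a common entry $\mu_j$ on block $j$, and the associated multiplier satisfies
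$$q_j(u;\delta,\delta')=\mu_jf''(\lambda_j;\delta,\delta'),\qquad\Delta_j(u)=\mu_j\Delta f(\lambda_j).\tag{7}$$
Thus $\Delta_j=0$ in cases (i) and (ii). In case (iii), monotonicity gives $\mu_j\ge0$. Hence (S) holds.

Suppose (N) fails at $j$. Since $L_j=\mathbb C$, membership in $K_0$ depends on block $j$ only through the sum of its entries. In case (i), this sum is $s_{j1}$. In case (ii), it is the analytic submersion $T_j(s_j)-T_j(0)$. We replace block $j$ of $\Phi$ by this sum and treat $s_j$ as a parameter.

In case (iii), failure of (N) forces $\mu_j=0$ for every $G$-fixed $\eta$. Every element of $K_0^\circ$ is constant on block $j$, so by averaging it vanishes there. We may therefore omit block $j$ from $\Phi$ and again treat $s_j$ as a parameter.

These changes keep $\Phi$ a submersion and preserve $L_l$ and the values of $\Delta_l$ for the other blocks. After making them, we can apply Theorem 2.2(i). □

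We next give an exact criterion for ordered sums. Given real weights $\omega_1\ge\dots\ge\omega_n$, define
$$\mathbf f_\omega(p)=\sum_{i=1}^n\omega_if(z_i),\qquad\text{where }f(z_1)\ge\dots\ge f(z_n).$$
An *arrangement* of the roots of $p$ is such an ordering in which the copies of each root are adjacent. The *level* of $\lambda_j$ is the set of positions $i$ with $f(z_i)=f(\lambda_j)$. Call $\lambda_j$ *free* if the weights are constant on its level.

**Theorem 6.2.** *Let $f$ be $C^\infty$ near the roots of $p$, with $f'\neq0$ at every root that is not free. Then $\mathbf f_\omega$ is regular at $p$ if and only if both of the following hold.*

*(a) If some arrangement assigns the same weight $\alpha$ to all copies of a multiple root $\lambda_j$, then $\alpha\Delta f(\lambda_j)\ge0$.*

*(b) If $\lambda_j$ is free, has weight $\alpha$, and has multiplicity at least three, then either $\alpha\Delta f(\lambda_j)>0$ or $\alpha f$ is harmonic near $\lambda_j$.*

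*For sufficiency it is enough that $f$ be $C^2$.*

**Proof.** Write $\alpha_j$ for the weight of a free root. Near $p$, and up to a constant,
$$\mathbf f_\omega=\sum_{j\text{ free}}\alpha_j\big(T_j(s_j)-T_j(0)\big)+\varphi_0\big((f(\lambda_j+x_{ji})-f(\lambda_j))_{j\text{ not free},\,i}\big).\tag{8}$$
Here $\varphi_0$ adds up the ordered weighted sums on the nonfree levels. It is finite, sublinear and polyhedral. Treat $s_j$ as a parameter whenever $\lambda_j$ is free and $\alpha_jf$ is harmonic near it.

Let $\Phi$ consist of the argument of $\varphi_0$, together with the height minus the first sum in (8). Then $\Phi$ is a submersion, and the epigraph is $\Phi^{-1}(\operatorname{epi}\varphi_0)$. The nonzero multipliers are the positive multiples of those given by $(\mu,-1)$, where $\mu\in\partial\varphi_0(0)$ is constant on blocks. Formula (7) holds, with $\mu_j=\alpha_j$ for free roots.

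A free multiple root has $L_j=\mathbb C$. A nonfree multiple root has $L_j=\mathbb R\,\mathrm if'(\lambda_j)$, because $\varphi_0(e_{j1}-e_{j2})$ is the difference between the largest and smallest weights on its level. In particular, (b) implies (N).

*Step 1: (S) is equivalent to (a).* This is immediate for free roots. Let $\lambda_j$ be multiple and not free, and put $b=e_{j1}-e_{j2}$. For $\mu$ as above, with multiplier $u$, set
$$Z=\{a\mid\varphi_0(a)=\langle\mu,a\rangle\}.$$
Then $L_j(u)=\mathbb C$ if and only if $b\in\operatorname{span}Z$.

Suppose this holds, and choose $a\in\operatorname{ri}Z$ constant on blocks. For small $\varepsilon$ we have $\varphi_0(a+\varepsilon b)=\varphi_0(a)$. Sort the level of $\lambda_j$ by the entries of $a$. The equality says that all positions whose entry equals that of block $j$ carry one weight $\alpha$. Since $\mu\in\partial\varphi_0(a)$, it follows that $\mu_j=\alpha$. Any arrangement compatible with this sorting assigns $\alpha$ to every copy of $\lambda_j$.

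Conversely, suppose an arrangement assigns $\alpha$ to every copy of $\lambda_j$. Choose $a$ constant on blocks and strictly decreasing from one root to the next in that arrangement. Let $\mu$ be the $G$-average of the assigned weights on the nonfree levels. Then $\mu_j=\alpha$, and $a+\varepsilon b\in Z$ for all small real $\varepsilon$. Thus $L_j(u)=\mathbb C$. This proves the equivalence.

Theorem 2.2 now gives the sufficiency of (a) and (b), and the necessity of (a).

*Step 2: (b) is necessary.* Suppose $\mathbf f_\omega$ is regular at $p$ and (b) fails at $\lambda_j$. Put $\psi(\zeta)=\alpha_jf(\lambda_j+\zeta)$ and $T=\alpha_jT_j$. By (a), $\Delta\psi(0)=0$, while $\psi$ is not harmonic on any neighborhood of $0$.

By (8), $\mathbf f_\omega=T+H$, where $H$ is a continuous function of the other coordinates. Proposition 5.2 shows that $\partial\mathbf f_\omega(p)\neq\emptyset$. By regularity, $\hat\partial T(0)$ and $\hat\partial H(0)$ are nonempty. Pairing regular subgradients of $T$ with a fixed regular subgradient of $H$ gives $\partial^\infty T(0)\times\{0\}\subset\partial^\infty\mathbf f_\omega(p)$. Hence
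$$\partial^\infty T(0)\ \text{ is contained in the recession cone of }\ \hat\partial T(0).\tag{9}$$

For $1\le k\le n_j$, let $s(k,\varepsilon)$ be the coordinates of the block consisting of the roots of $\zeta^k=\varepsilon$, followed by zeros. Then $s(k,\varepsilon)=\varepsilon e_{jk}+O(|\varepsilon|^2)$. There are two cases.

First, suppose that $\Delta\psi(\zeta_0)>0$ at points $\zeta_0$ arbitrarily close to $0$. Apply Theorem 2.2(i) to $T$ at an $n_j$-fold root $\zeta_0$. It shows that every $ce_{j3}$ with $c\in\mathbb C$ is a horizon subgradient, in the coordinates centered at $\zeta_0$. This affine change of coordinates tends to the identity as $\zeta_0\to0$. Therefore $\mathbb Ce_{j3}\subset\partial^\infty T(0)$.

On the other hand, the quadratic Taylor polynomial of $\psi$ at $0$ is harmonic, so $T(s(3,\varepsilon))=T(0)+O(|\varepsilon|)$. The third coordinate is therefore bounded on $\hat\partial T(0)$. This contradicts (9).

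Second, suppose that $\Delta\psi\le0$ near $0$. Then the mean of $T(s(k,\varepsilon))-T(0)$ over a small circle $|\varepsilon|=t$ is nonpositive. For $g,g'\in\hat\partial T(0)$, this difference is at least
$$\max\{\langle g_{jk},\varepsilon\rangle,\langle g'_{jk},\varepsilon\rangle\}-o(t).$$
The mean of the maximum is a fixed positive multiple of $t|g_{jk}-g'_{jk}|$. Hence $g=g'$. By (9), $\partial^\infty T(0)=\{0\}$, so $T$ is Lipschitz near $0$.

Choose $\zeta_0$ in the Lipschitz region with $\Delta\psi(\zeta_0)\ne0$. Passing from $(\zeta-\zeta_0)^{n_j}$ to $(\zeta-\zeta_0)^{n_j}-\varepsilon$ changes $T$ by
$$\tfrac14n_j\Delta\psi(\zeta_0)|\varepsilon|^{2/n_j}+O(|\varepsilon|^{3/n_j}).$$
Since $n_j\ge3$, this contradicts the Lipschitz property. □

For $\omega=(1,0,\dots,0)$, conditions (a) and (b) hold automatically. This explains why no subharmonicity condition appears in [1,3]. For other weights, convexity of $f$ is neither necessary nor sufficient. The function $\sum_i\operatorname{Re}z_i^2$ is smooth in the coefficients, whereas $\sum_i|z_i|^4$ is not regular at $p=\lambda^3$.

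## 7. The Mahler measure and sums of largest roots

**Theorem 7.1.** *The functions $\mathbf m$, $e^{\mathbf m}$, $\mathbf a_k$ and $\mathbf r_k$ $(1\le k\le n)$ are regular at every $p\in\mathcal M^n$. In the coordinates of Section 2.1, $g\in\partial\mathbf m(p)$ if and only if the following hold for each $j$.*

- *If $|\lambda_j|<1$, then $g_{jl}=0$ for all $l$.*
- *If $|\lambda_j|>1$, then $g_{jl}=(-1)^{l-1}\bar\lambda_j^{-l}$ for all $l$.*
- *If $|\lambda_j|=1$, then $g_{j1}=\mu_j\lambda_j$ for some $\mu_j\in[0,1]$, and $\langle g_{j2},\lambda_j^2\rangle\ge-\mu_j$ when $n_j\ge2$. The remaining entries are arbitrary.*

**Proof.** Theorem 6.1(i) covers $\mathbf a_k$.

For $\mathbf m$, apply Theorem 6.1(ii) with $\varphi(a)=\sum_i\max\{0,a_i\}$ and $f=\log|\cdot|$. Near a zero root use $f(\zeta)=\operatorname{Re}\zeta-1$ instead, which does not change $\mathbf m$ near $p$. The blocks with $|\lambda_j|\ne1$ contribute analytic terms, whose gradients are as stated. On the unit circle, $L_j=\mathbb R\,\mathrm i\lambda_j$ and $f''(\lambda_j;\mathrm i\lambda_j,\mathrm i\lambda_j)=1$, so (2) and (7) give the last condition. The epigraphs of $\mathbf m$ and $e^{\mathbf m}$ are locally diffeomorphic, so $e^{\mathbf m}$ is regular too.

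For $\mathbf r_k$, first suppose that $p$ has at least $k$ nonzero roots, counted with multiplicity. Apply Theorem 6.1(iii) with $f=|\cdot|$, replaced near a zero root by $\operatorname{Re}\zeta+|\zeta|^2$.

Otherwise some $\lambda_j$ is zero, and locally
$$\mathbf r_k=\|x_j\|+\sum_{l\ne j}\sum_i|\lambda_l+x_{li}|$$
for a symmetric norm $\|\cdot\|$. The epigraph is conical, with $K_0$ the epigraph of this norm. The zero block has $L_j=\{0\}$. For the other multiple roots, $\Delta_l(u)=\beta/|\lambda_l|$, where $-\beta\le0$ is the height component of $u$, and $\beta=1$ occurs. Thus (S) and (N) hold. □

Let $\chi(X)=\det(\lambda I-X)$ for $X\in\mathbb C^{n\times n}$. An eigenvalue is *nonderogatory* if it has one Jordan block. If $P_j$ is the spectral projection of $X$ for $\lambda_j$, then the derivative of $s_{jk}\circ\chi$ at $X$ is
$$Z\mapsto\operatorname{tr}\big((X-\lambda_jI)^{k-1}P_jZ\big).\tag{10}$$
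Taken over any set of nonderogatory eigenvalues, these functionals are linearly independent. Hence all the sufficient conditions above carry over to $\mathbf h\circ\chi$ at nonderogatory matrices. For $\mathbf m$ and $\mathbf a_k$ we can decide every matrix. The case $k=1$ is due to Burke and Overton [4].

**Theorem 7.2.** *Let $X\in\mathbb C^{n\times n}$.*

*(i) The function $\mathbf m\circ\chi$ is regular at $X$ if and only if every eigenvalue of modulus one is nonderogatory.*

*(ii) For $1\le k<n$, the function $\mathbf a_k\circ\chi$ is regular at $X$ if and only if either the $k$th and $(k+1)$st largest real parts of the eigenvalues differ, or they agree and every eigenvalue with that real part is nonderogatory.*

**Proof.** Let $\mathcal I$ index the eigenvalues that are required to be nonderogatory. The root function is the sum of a regular function of $(s_j)_{j\in\mathcal I}$ and a smooth function of the other coordinates. If these eigenvalues are nonderogatory, then $(s_j\circ\chi)_{j\in\mathcal I}$ is a submersion at $X$, and regularity follows.

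Suppose instead that $\lambda_j$ is derogatory for some $j\in\mathcal I$. The space $L_j$ is a line $\mathbb R\delta$. By (2), there is $c\ne0$ such that $(ce_{jn_j},0)$ is a regular normal to the epigraph of the root function at $\chi(X)$. Indeed, any $c$ works if $n_j\ge3$, and $c=-\delta^2$ works if $n_j=2$.

We may assume that $X$ is in Jordan form, with the part belonging to $\lambda_j$ in the first $n_j$ rows and columns. Write that part as $\lambda_jI+N$. The superdiagonal of $N$ has $b\ge1$ zero entries. Replace them by $\varepsilon>0$ to obtain $N_\varepsilon$ and $X_\varepsilon$. Then $\chi(X_\varepsilon)=\chi(X)$ and $N_\varepsilon^{n_j-1}=\varepsilon^bE_{1n_j}$, where $E_{ik}$ denotes a matrix unit.

Pull the normal back by (10) at $X_\varepsilon$ and divide by $\varepsilon^b$. The functional $\ell(Z)=\langle c,Z_{n_j1}\rangle$ then gives a regular normal $(\ell,0)$ to the epigraph of the spectral function at each $X_\varepsilon$. Hence $(\ell,0)$ is a limiting normal at $X$.

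For $Z=cE_{n_j1}$, the matrix $N+tZ$ is nilpotent for all $t$, because its directed graph has no cycle. Thus $(Z,0)$ is tangent to the epigraph at $X$. Since $\ell(Z)=|c|^2>0$, the normal $(\ell,0)$ is not regular. □

Finally, the conical hypothesis cannot be replaced by convexity.

**Example 7.3.** Let $h(z)=\max_{i,k}|z_i-z_k|$, which is a symmetric seminorm, and let $p=(\lambda^2-1)^2$. For $a,b\ge0$, let $v(a,b)$ be the direction with $s_{11}=s_{21}=0$, $s_{12}=-a$ and $s_{22}=-b$.

The polynomial with coordinates $tv(a,b)+o(t)$ has roots $1+c\pm\alpha$ and $-1+c'\pm\beta$, where
$$c,c'=o(t),\qquad\alpha^2=-ta+o(t),\qquad\beta^2=-tb+o(t).$$
By the parallelogram law, the square of their diameter is at least
$$|2+c-c'|^2+\max_\pm|\alpha\pm\beta|^2=4+t(\sqrt a+\sqrt b)^2+o(t).$$
Equality holds for $c=c'=0$, $\alpha=\mathrm i\sqrt{ta}$ and $\beta=\mathrm i\sqrt{tb}$. The subderivative is therefore
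$$\mathrm d\mathbf h(p)(v(a,b))=\tfrac14(\sqrt a+\sqrt b)^2 .$$
This is not convex in $(a,b)$, so $\mathbf h$ is not regular at $p$.

## References

[1] J.V. Burke, M.L. Overton, Variational analysis of the abscissa mapping for polynomials, SIAM Journal on Control and Optimization 39 (2001) 1651–1676.

[2] J.V. Burke, A.S. Lewis, M.L. Overton, Variational analysis of functions of the roots of polynomials, Mathematical Programming 104 (2005) 263–292.

[3] J.V. Burke, J. Eaton, On the subdifferential regularity of max root functions for polynomials, Nonlinear Analysis 75 (2012) 1168–1187.

[4] J.V. Burke, M.L. Overton, Variational analysis of non-Lipschitz spectral functions, Mathematical Programming 90 (2001) 317–351.

[5] J.V. Burke, J. Eaton, Variational analysis of convexly generated spectral max functions, arXiv:1511.03687.

[6] A.S. Lewis, Nonsmooth analysis of eigenvalues, Mathematical Programming 84 (1999) 1–24.

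[7] H.T. Bùi, M.N. Bùi, C. Clason, Variational analysis in spectral decomposition systems, arXiv:2510.11433.

[8] J.F. Bonnans, A. Shapiro, Perturbation Analysis of Optimization Problems, Springer, New York, 2000.

[9] R.T. Rockafellar, R.J.-B. Wets, Variational Analysis, Springer, Berlin, 1998.
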